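# ε-Strong simulation of Gaussian fields from their covariance, with sharp cost exponents on Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that encloses a continuous Gaussian field, with probability one, between two step functions that can be refined indefinitely. It uses finitely many exact values of the covariance and a prior chaining bound on the increments. Every continuous Gaussian field on a compact metric space satisfies some such bound.

We then study the cost when all that is known in advance is that the field on $[0,1]^d$ is $H$-Hölder in mean square, with given constants. Let $p=d/H$. If the field has small ball exponent $q$, the algorithm reaches tolerance $\varepsilon$ after examining the covariance at no more than $\varepsilon^{-p(1+q/2)+o(1)}$ sites on average. No algorithm valid on the class has a smaller exponent at any such field that satisfies the prior bounds with a factor three to spare. For $H<1$, the optimal worst-case number of covariance evaluations is $\varepsilon^{-p(2+p/2)}$, whereas $\varepsilon^{-2p}$ suffice for root mean square error $\varepsilon$, both up to logarithmic factors. In this model, an almost sure error bound is therefore polynomially more expensive than a mean square one.

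## 1. Introduction

Beskos, Peluchetti and Roberts [2] showed that a computer can generate step functions which surround a Brownian path with probability one and shrink onto it. For a random field $X$ on a set $T$, the corresponding requirement is

$$
X^{\downarrow}_i\le X^{\downarrow}_{i+1}\le X\le X^{\uparrow}_{i+1}\le X^{\uparrow}_i,\qquad \|X^{\uparrow}_i-X^{\downarrow}_i\|\to0, \tag{1.1}
$$

where $\|\cdot\|$ is the supremum norm and each pair takes finitely many operations to produce. Such *ε-strong* algorithms remove discretisation bias from Monte Carlo estimates and decide barrier crossings without error.

They are now available for one-dimensional jump diffusions [9], for multidimensional stochastic differential equations [3], and for fractional Brownian motion [4]. Fields built from a known, suitably convergent Gaussian series are treated in [8]. Each construction uses special structure: explicit crossing probabilities, independent coefficients, or estimates for one particular covariance.

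Ordinary simulation of a Gaussian field needs none of this. One supplies the covariance function and factorises a matrix. It is natural to ask whether (1.1) can be had from the same input. It is also natural to ask what it costs. For the Brownian path, [2] attains the rate of ordinary discretisation, and [4] comes arbitrarily close to that rate for fractional Brownian motion. This might suggest that certainty is essentially free.

We answer both questions. Theorem 3.2 gives one algorithm for all continuous Gaussian fields satisfying a given chaining bound, and Proposition 2.1 shows that every continuous Gaussian field on a compact metric space satisfies such a bound. Some prior bound is necessary, as we show in Section 4.1.

To describe the cost, let $|\cdot|$ be the maximum norm on $T=[0,1]^d$, let $0<H\le1$, and put $p=d/H$. Let $\mathcal K_H$ be the class of covariances $K$ of centred Gaussian fields with

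$$
\mathrm E X(t)^2\le1,\qquad \mathrm E\,(X(s)-X(t))^2\le|s-t|^{2H}. \tag{1.2}
$$

An algorithm knows the class, and learns about $K$ only by requesting values $K(s,t)$. We call $s$ and $t$ the *sites* of the request. The cost is governed by the small ball function

$$
\phi(\varepsilon)=-\log \mathrm P[\,\|X\|\le\varepsilon\,].
$$

Our algorithm uses about $(\sqrt{1+\phi(\varepsilon)}/\varepsilon)^{p}$ sites (Theorem 3.3). Every algorithm valid on $\mathcal K_H$ needs about as many at each $K$ with $9K\in\mathcal K_H$ (Theorem 4.1). Here "about" hides logarithmic factors, including in the argument of $\phi$. For $H<1$, the worst-case costs over $\mathcal K_H$ are as follows, again up to logarithms (Corollary 4.4).

| Guarantee in supremum norm | Sites | Covariance evaluations |
|---|---|---|
| Root mean square error $\varepsilon$ (sufficient) | $\varepsilon^{-p}$ | $\varepsilon^{-2p}$ |
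| Almost sure error $\varepsilon$ (necessary and sufficient) | $\varepsilon^{-p(1+p/2)}$ | $\varepsilon^{-p(2+p/2)}$ |

At Brownian regularity the second row reads $\varepsilon^{-4}$ and $\varepsilon^{-6}$. These costs are incurred even when the input happens to be a Brownian bridge. There is no conflict with the faster algorithms of [2, 4], which know the law in advance. To our knowledge, this is the first polynomial separation between the two kinds of guarantee for Gaussian fields.

The reason for the separation is as follows. A simulated approximation has about $\phi(\varepsilon)$ Gaussian degrees of freedom, so some linear functional of unit variance takes a value near $\sqrt{\phi(\varepsilon)}$ on it. An unexamined increment of standard deviation $\delta$ might be correlated with that functional, and would then have size $\delta\sqrt{\phi(\varepsilon)}$. One must therefore examine the covariance down to $\delta\approx\varepsilon/\sqrt{\phi(\varepsilon)}$. One must also avoid *sampling* at that resolution, since this would create new degrees of freedom and the same problem at a finer scale.

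Several ingredients are borrowed. Sampling the rare violations of a chaining bound is the record-breaker method used in [3, 4], where conditional means are also controlled before a change of measure. We implement it with the union sampling device of Karp and Luby [6]. Sampling sites are chosen by a form of pivoted Cholesky factorisation; see [5]. Lemma 4.2 uses the covering argument of Kuelbs and Li [7]. Qualitative representations of measures by convergent random approximations are also studied in computable analysis [11].

Section 2 defines the information that replaces the intersection layer of [2], and three operations on it. Section 3 gives the algorithm, its convergence and its cost. Section 4 proves the lower bounds. Section 5 records an application, and Section 6 concludes.

## 2. Gaussian layers and operations

Let $T$ be a compact metric space. Let $X$ be a centred Gaussian field on $T$ with continuous paths, covariance $K$ and law $\mu$ on $C(T)$. We write $\Phi$ for the standard normal distribution function.

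We work in exact real arithmetic. Unit cost is assigned to arithmetic operations, comparisons, integer parts, elementary functions, $\Phi$, $\Phi^{-1}$, uniform random numbers, values of $K$, and access to the scheme defined next.

### 2.1. Chaining schemes

Consider finite partitions $\mathcal A_0,\mathcal A_1,\dots$ of $T$, each refining the previous one, with mesh tending to zero. Mark one point in each cell, so that the sets $T_k$ of marked points increase with $k$. Let $N_k=|T_k|$, and let $\pi_kt$ be the marked point of the cell of $\mathcal A_k$ containing $t$. For $k\ge1$ and $u\in T_k$, put

$$
\Delta_kf(u)=f(u)-f(\pi_{k-1}u).
$$

Every continuous $f$ satisfies

$$
f(t)=f(\pi_nt)+\sum_{k>n}\Delta_kf(\pi_kt). \tag{2.1}
$$

A *chaining scheme* consists of such marked partitions, numbers $\sigma_k(u)\ge0$, and finite numbers $\tau_n\downarrow0$, with

$$
\sup_{t\in T}\ \sum_{k>n}\bigl(k+\sqrt{\log N_k}\bigr)\,\sigma_k(\pi_kt)\le\tau_n. \tag{2.2}
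$$

The field *obeys* the scheme if $\Delta_kX(u)$ has standard deviation at most $\sigma_k(u)$ for all $k$ and $u$. The scheme is an input to the algorithm.

We call a scheme *polynomial of order $p>0$* if, for some constant $C_0$,

$$
N_k\le C_02^{pk},\qquad \sigma_k(u)\le2^{1-k},\qquad \tau_n\le C_0(n+1)2^{-n}.
$$

All fields in $\mathcal K_H$ obey one polynomial scheme of order $d/H$. Take the dyadic cubes of side $2^{-\lceil k/H\rceil}$, marked at their lower corners, and $\sigma_k=2^{1-k}$.

**Proposition 2.1.** *Every continuous centred Gaussian field on a compact metric space obeys some chaining scheme.*

*Proof.* Write $\operatorname{diam}_X$ for diameter in the pseudometric $(\mathrm E(X(s)-X(t))^2)^{1/2}$. We use Talagrand's majorising measure theorem [12, Theorem 2.4.1]. It states that any $A\subset T$ has nested partitions $\mathcal B_k$, with at most $2^{2^k}$ cells, such that

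$$
\sup_{t\in A}\sum_{k\ge0}2^{k/2}\operatorname{diam}_X\mathcal B_k(t)\le C\,\mathrm E\sup_AX.
$$

Here $\mathcal B_k(t)$ is the cell containing $t$, and $C$ is universal.

By continuity and dominated convergence, for each $i\ge1$ there is a finite partition $\mathcal P_i$ of mesh at most $1/i$ whose cells satisfy $\mathrm E\sup_AX\le2^{-i}$. Apply the theorem in each cell. This gives nested partitions $\mathcal B^i_k$ of $T$, with at most $|\mathcal P_i|2^{2^k}$ cells, for which the above sum is at most $C2^{-i}$.

Choose $I(k)\le k$, nondecreasing and tending to infinity, so that $\prod_{i\le I(k)}|\mathcal P_i|\le2^{2^k}$. Let $\mathcal A_k$ be the common refinement of the partitions $\mathcal B^i_{k-i}$ for $1\le i\le I(k)$. Then $N_k\le2^{2^{k+1}}$. Put $\sigma_k(u)=\operatorname{diam}_X\mathcal A_{k-1}(u)$. Once $I(n)\ge i$, the left side of (2.2) is at most

$$
C'\sup_t\sum_{k\ge n}2^{k/2}\operatorname{diam}_X\mathcal B^i_{k-i}(t)\le C''2^{-i/2}.
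$$

It is therefore finite for all $n$, and it decreases to zero. ∎

From now on $X$ obeys a given scheme. Set

$$
w_k=2^{-k^2-2},\qquad \lambda_k=\sqrt{2\log(N_k/w_k)},\qquad s_k=2^{-k-1}/\lambda_k.
$$

Then $\sum_{k\ge0}w_k\le1/2$, the sequence $\lambda_k$ increases to infinity, and $\lambda_k\le3(k+\sqrt{\log N_k})$ for $k\ge1$. A centred normal variable $Z$ with standard deviation at most $\sigma$ satisfies

$$
\mathrm P[\,|Z|>\lambda_k\sigma\,]\le w_k/N_k. \tag{2.3}
$$

### 2.2. The layer

Let $P\subset T$ be finite, and let $x_P$ lie in the support of $X|_P$. Write $\mu(\cdot\mid x_P)$ for the Gaussian conditional law of $X$ given $X|_P=x_P$. Let $m(t)$ be its mean and $v_P(t)$ its standard deviation at $t$. The latter does not depend on $x_P$.

For $k>n$ and $u\in T_k$, define

$$
c_{n,k}(u)=\lambda_k\sigma_k(u)+\frac{2^{-n}}{(k+2)^2},\qquad
b_{n,k}(u)=c_{n,k}(u)+\lambda_k\sigma_k(u)+2^{1-k}.
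$$

Both decrease with $n$.

A *layer of level $n$* is a triple $\Lambda=(n,P,x_P)$ with $P\subset T_n$ and $v_P\le s_n$ on $T_n$. It imposes the following *tests* on a path $f$:

$$
\begin{aligned}
&\text{level }n: && |f(u)-m(u)|\le2^{-n}, && u\in T_n,\\
&\text{level }k>n: && |\Delta_kf(u)|\le b_{n,k}(u), && u\in T_k.
\end{aligned}
$$

We order the tests by level, and in a fixed way within each level. Let $[\Lambda]$ be the set of continuous paths that equal $x_P$ on $P$ and pass all the tests. By (2.1) and (2.2),

$$
\|f-m\circ\pi_n\|\le\varepsilon_n:=2^{2-n}+6\tau_n\qquad\text{for all }f\in[\Lambda]. \tag{2.4}
$$

### 2.3. Extending the set of sampled sites

The operation $\mathrm{Extend}(P,n)$ goes through $T_n$ once, in a fixed order. It adds a point to $P$ whenever its conditional standard deviation, given the current set, exceeds $s_n$. Conditional variances decrease as points are added, so the resulting set $P'$ has $v_{P'}\le s_n$ on $T_n$. By updating a Cholesky factor, this takes $O(N_n|P'|)$ covariance evaluations and $O(N_n|P'|^2)$ operations.

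The algorithm will only use the deterministic sets

$$
P_{\ell,\ell}=T_\ell,\qquad P_{\ell,n}=\mathrm{Extend}(P_{\ell,n-1},n)\quad(n>\ell).
$$

We call $(\ell,n)$ the *label* of a layer built on $P_{\ell,n}$.

**Proposition 2.2.** *We have $|P_{\ell,n}|\le N_\ell+3\phi(s_n)$.*

*Proof.* Let $u_1,\dots,u_r$ be the points added to $T_\ell$, in order. Given the values on $T_\ell\cup\{u_1,\dots,u_{i-1}\}$, the variable $X(u_i)$ is normal with standard deviation greater than $s_n$. Its conditional probability of lying in $[-s_n,s_n]$ is at most $2\Phi(1)-1<e^{-1/3}$. Hence $\mathrm P[\|X\|\le s_n]\le e^{-r/3}$. ∎

### 2.4. Certifying a layer

A layer of level $n$ is *certified* if

$$
|\Delta_km(u)|\le c_{n,k}(u)\qquad\text{for all }k>n,\ u\in T_k. \tag{2.5}
$$

These infinitely many inequalities can be checked in finite time. Orthonormalising $X|_P$, and skipping points of zero conditional variance, gives a standard normal vector $\eta$ of dimension at most $|P|$. Its realised value is computed from $x_P$. Since $\Delta_km(u)=\sum_i\operatorname{Cov}(\Delta_kX(u),\eta_i)\,\eta_i$, the Cauchy–Schwarz and Bessel inequalities give

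$$
|\Delta_km(u)|\le\sigma_k(u)\,\|\eta\|_2. \tag{2.6}
$$

For a general scheme, let $\kappa$ be the least $k>n$ with $\lambda_k\ge\|\eta\|_2$. For a polynomial scheme, take instead

$$
\kappa=\min\{k>n:\ 2^{k-n}\ge2(k+2)^2\|\eta\|_2\}. \tag{2.7}
$$

In both cases (2.6) implies the inequalities (2.5) at all levels $k\ge\kappa$. In the second case this uses that $2^k/(k+2)^2$ increases for $k\ge1$.

It remains to compute $m$ on $T_\kappa$ and check the earlier levels. Since $m$ is a linear combination of the functions $K(\cdot,u)$ with $u\in P$, this takes $|P|N_\kappa$ covariance evaluations. No value of the field is sampled during the check.

### 2.5. Testing a layer

Let $\Lambda$ be certified. Conditioning does not increase variances. So (2.3) and (2.5) show that, under $\mu(\cdot\mid x_P)$, each test of level $k\ge n$ fails with probability at most $w_k/N_k$. In particular,

$$
\mu([\Lambda]\mid x_P)\ge1/2. \tag{2.8}
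$$

Write $\mu_\Lambda$ for $\mu(\cdot\mid x_P)$ conditioned on $[\Lambda]$. The procedure in Table 1 samples whether any test fails.

**Table 1.** *Testing a certified layer $\Lambda=(n,P,x_P)$.*

> **Test**$(\Lambda)$
>
> 1. Draw $U$ uniformly on $(0,1)$. If $U\in[w_k,2w_k)$ for some $k\ge n$, choose one of the $N_k$ tests of that level uniformly. Otherwise return *pass*.
> 2. Compute the probability $\rho$ that the chosen test fails under $\mu(\cdot\mid x_P)$. With probability $1-\rho N_k/w_k$, return *pass*.
> 3. Draw $x_{T_k}$ from $\mu(\cdot\mid x_P)$, conditioned on failure of that test.
> 4. If these values pass all earlier tests, return $(k,x_{T_k})$. Otherwise return *pass*.

The intervals in Step 1 are disjoint. Step 3 requires one truncated normal variable, followed by ordinary Gaussian conditioning. If level $k$ is chosen, the procedure costs $O(N_k^3)$.

**Proposition 2.3.** *Let $\Lambda$ be certified and let $X^*\sim\mu(\cdot\mid x_P)$. Define the true answer to be "pass" if $X^*\in[\Lambda]$, and otherwise $(k,X^*|_{T_k})$, where $k$ is the level of the first failed test. The output of $\mathrm{Test}(\Lambda)$ has the law of the true answer.*

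*Proof.* Fix a test $e$ of level $k$, with failure probability $\rho>0$, and a Borel set $D$. The probability that the procedure chooses $e$ and returns values in $D$ is

$$
\frac{w_k}{N_k}\cdot\frac{\rho N_k}{w_k}\cdot
\mathrm P[X^*|_{T_k}\in D,\ e\text{ is the first failed test}\mid e\text{ fails}].
$$

This equals $\mathrm P[X^*|_{T_k}\in D,\ e\text{ is the first failed test}]$. Sum over $e$. The remaining probability belongs to *pass* in both experiments. ∎

## 3. ε-Strong simulation of a Gaussian field

### 3.1. The algorithm

After a layer has passed its tests, the conditional law of the field is $\mu_\Lambda$, which is not Gaussian. We refine it by rejection from $\mu(\cdot\mid x_P)$. The accepted layer will imply all the tests of the old one, so the conditioning events do not accumulate.

Let $\Lambda$ and $\Lambda'$ have levels $n$ and $n+1$ and means $m$ and $m'$, and suppose that the data of $\Lambda'$ extend those of $\Lambda$. Consider the conditions

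$$
|m'-m|\le2^{-n-1}\ \text{ on }T_n,\qquad
|\Delta_{n+1}m'|\le\lambda_{n+1}\sigma_{n+1}\ \text{ on }T_{n+1}. \tag{3.1}
$$

They imply $[\Lambda']\subset[\Lambda]$. Indeed, any $f\in[\Lambda']$ satisfies $|f-m|\le2^{-n}$ on $T_n$, and

$$
|\Delta_{n+1}f|\le\lambda_{n+1}\sigma_{n+1}+2^{-n}\le b_{n,n+1}\quad\text{on }T_{n+1}.
$$

At the higher levels we use $b_{n+1,k}\le b_{n,k}$.

**Table 2.** *The algorithm and its two subroutines.*

> **Complete**$(k,x_{T_k})$
>
> 1. Put $\Lambda'=(k,T_k,x_{T_k})$. If it is not certified, draw $x_{T_{k+1}}$ from $\mu(\cdot\mid x_{T_k})$ and start again with $(k+1,x_{T_{k+1}})$.
> 2. Call $\mathrm{Test}(\Lambda')$. On *pass*, return $\Lambda'$. Otherwise start again with the pair that it returns.
>
> **Refine**$(\Lambda)$, for $\Lambda=(n,P,x_P)$
>
> 1. Put $P'=\mathrm{Extend}(P,n+1)$. Draw $x_{P'}$ from $\mu(\cdot\mid x_P)$ and put $\Lambda'=(n+1,P',x_{P'})$.
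> 2. Check whether $\Lambda'$ is certified and (3.1) holds.
>    - If so, call $\mathrm{Test}(\Lambda')$. On *pass*, return $\Lambda'$. Otherwise keep its output $(k,x_{T_k})$.
>    - If not, put $k=n+1$ and draw $x_{T_k}$ from $\mu(\cdot\mid x_{P'})$.
> 3. Replace $\Lambda'$ by $\mathrm{Complete}(k,x_{T_k})$.
> 4. If the data of $\Lambda'$ pass all tests of $\Lambda$ up to the level of $\Lambda'$, return $\Lambda'$. Otherwise discard the new draws and go to Step 1.
>
> **Main loop**
>
> 1. Draw $x_{T_0}$ from its Gaussian law and put $\Lambda_0=\mathrm{Complete}(0,x_{T_0})$.
> 2. For $i\ge0$, put $\Lambda_{i+1}=\mathrm{Refine}(\Lambda_i)$.

We call one attempt within Refine a *trial*, and one iteration of Complete a *round*. The levels of successive rounds increase strictly, because the tests of level $k$ cannot fail when $P=T_k$.

Let $n_i$ and $m_i$ be the level and mean of $\Lambda_i$. The algorithm reports the step function $\hat X_i=m_i\circ\pi_{n_i}$ and the bounds

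$$
X^\uparrow_i=\min_{j\le i}(\hat X_j+\varepsilon_{n_j}),\qquad
X^\downarrow_i=\max_{j\le i}(\hat X_j-\varepsilon_{n_j}). \tag{3.2}
$$

### 3.2. Convergence properties

For the analysis, say that a procedure is *driven by a path $f$* if each call of Test returns the true answer for $f$, and all other draws of field values are replaced by reading them from $f$. Put

$$
\omega_0=\omega_1=1,\qquad \omega_j=10(j+1)w_{j-2}\quad(j\ge2).
$$

This sequence decays faster than any exponential.

**Lemma 3.1.** *Let $X\sim\mu$ drive either the main loop, or one trial started from $(n,P_{\ell,n},X|_{P_{\ell,n}})$, certified or not. The probability that a round of level $j$ takes place is at most $\omega_j$.*

*Proof.* Write $m_{h,j}=\mathrm E[X\mid X|_{P_{h,j}}]$. For $j\ge1$, let $B_j$ be the event that one of the following holds for some $h\le j$:

- (a) $|\Delta_jX(u)|>\lambda_j\sigma_j(u)$ for some $u\in T_j$;
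- (b) $|X(u)-m_{h,j}(u)|>2^{-j}$ for some $u\in T_j$;
- (c) $|\Delta_km_{h,j}(u)|>\lambda_k\sigma_k(u)$ for some $k\ge j$ and $u\in T_k$;
- (d) $h<j$ and $|m_{h,j}(u)-m_{h,j-1}(u)|>2^{-j}$ for some $u\in T_{j-1}$.

These variables are centred normal. Conditional expectations are orthogonal projections, so their standard deviations are at most $\sigma_j(u)$, $s_j$, $\sigma_k(u)$ and $s_{j-1}$, respectively. By (2.3),

$$
\mathrm P[B_j]\le w_j+(j+1)(3w_j+w_{j-1})\le5(j+1)w_{j-1}.
$$

A round of level $j\ge2$ has one of three causes. Test may have reported a failure at level $j$, which implies (a) or (b). The check in Step 2 of Refine may have failed for a layer of level $j$, which implies (c) or (d). Or the layer in a round of level $j-1$ was not certified, which implies $B_{j-1}$. Thus the round can occur only on $B_j\cup B_{j-1}$. ∎

**Theorem 3.2.** *Let $K$ be the covariance of a continuous centred Gaussian field obeying the given chaining scheme. Almost surely, each layer in Table 2 is produced in finitely many operations. The functions $\hat X_i$ converge uniformly to a field $X$ with law $\mu$, and almost surely*

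$$
\|X-\hat X_i\|\le\varepsilon_{n_i}\le\varepsilon_i\qquad\text{for all }i.
$$

*In particular, the bounds (3.2) satisfy (1.1).*

*Proof.* Fix a certified layer $\Lambda=(n,P,x_P)$, and consider a trial driven by $X^*\sim\mu(\cdot\mid x_P)$. Its *record* consists of the values read and the answers of Test.

Until Test first answers *pass*, every branch taken is determined by the values already read. This includes a reported failure at level $k$, which is determined by $X^*|_{T_k}$. Hence, given the record so far, $X^*$ has the Gaussian law conditioned only on the values read. This is the law that the actual trial uses for its next draw or, by Proposition 2.3, for its next answer from Test. By induction, the actual and driven trials have records with the same law.

The first *pass* fixes the proposed layer $\Lambda'$ and adds the condition $X^*\in[\Lambda']$. Given the complete record, $X^*$ therefore has law $\mu_{\Lambda'}$. The same reasoning applies to the construction of $\Lambda_0$.

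Next, a driven trial is accepted exactly when $X^*\in[\Lambda]$. If it ends in Step 2, then $X^*\in[\Lambda']\subset[\Lambda]$ by (3.1). If it reaches Step 4, the tests of $\Lambda$ above the level of $\Lambda'$ follow from those of $\Lambda'$, and the others are checked directly. By (2.8), the acceptance probability is at least $1/2$, provided trials terminate.

It follows that $\mathrm{Refine}(\Lambda)$ has the law of the output of a single trial driven by a path with law $\mu_\Lambda$. Given that output $\Lambda'$, the path has law $\mu_{\Lambda'}$. By induction, $(\Lambda_i)$ has the same law as the sequence of layers obtained when one path $X\sim\mu$ drives the main loop.

Termination is part of this induction. By Lemma 3.1 and the Borel–Cantelli lemma, the construction of $\Lambda_0$ terminates almost surely. For each label, so does a trial started from $x_P$, for almost every $x_P$ under the law of $X|_P$. The induction hypothesis shows that the data of the current layer avoid these countably many null sets.

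In the driven sequence, $X\in[\Lambda_i]$ and $n_i\ge i$ for all $i$. So (2.4) gives the stated bound, and $X=\lim\hat X_i$. Both conclusions pass to the actual sequence, which has the same law. ∎

### 3.3. Computing cost

Run the algorithm until the first layer with $\varepsilon_{n_i}\le\varepsilon$. Let $\mathsf S$ be the number of distinct sites used, $\mathsf Q$ the number of covariance evaluations, and $\mathsf W$ the total number of operations. Rejected trials are included. From now on $L=\log(e/\varepsilon)$.

**Theorem 3.3.** *Suppose that $X$ obeys a polynomial scheme of order $p$. Let $a\ge1$ and $0<\varepsilon<1$, and put*

$$
r=\min\bigl\{1+\phi(c\varepsilon/L^2),\ (L/\varepsilon)^p\bigr\}.
$$

*Then*

$$
\begin{aligned}
\|\mathsf S\|_{L^a}&\le C\varepsilon^{-p}L^{3p}\,r^{p/2},\\
\|\mathsf Q\|_{L^a}&\le C\varepsilon^{-p}L^{3p}\,r^{1+p/2},\\
\|\mathsf W\|_{L^a}&\le C\varepsilon^{-p}L^{3p}\,(r^{1+p/2}+r^2).
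\end{aligned}
$$

*The constant $c>0$ depends only on $p$ and $C_0$, and $C$ depends also on $a$. The algorithm does not need to know $\phi$.*

*Proof.* We first bound the cost of a trial started from unconditioned Gaussian data, and then sum over the layers visited.

*Certification.* Consider a layer of level $j$ whose data have the law of $X|_P$, with $P$ deterministic. Put $y=1+\|\eta\|_2$. Minimality in (2.7) gives $2^{\kappa-j}\le4(\kappa+1)^2y$. This implies $\kappa+1\le C(j+1+\log y)$, and hence

$$
2^\kappa\le C2^jy\,(j+1+\log y)^2.
$$

All moments of $y/|P|^{1/2}$ are bounded by constants, and $\log|P|\le C(j+1)$. Therefore, for every $b\ge1$,

$$
\|2^{p\kappa}\|_{L^b}\le C_b\,2^{pj}(j+1)^{2p}|P|^{p/2}. \tag{3.3}
$$

*Test and Complete.* Given the past, the $b$th moment of the cost of a call of Test is at most $C_b(1+\sum_kw_kN_k^{3b})$, which is bounded by a constant.

Apart from Test, a round of level $j$ costs at most $C(2^{3pj}+2^{pj}2^{p\kappa})$. This includes drawing its data and any subsequent check in Step 4. In a procedure driven by $X\sim\mu$, this bound is a function of $X|_{T_j}$, defined whether or not the round occurs. By (3.3), each of its moments grows at most exponentially in $j$.

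By Lemma 3.1 and the Cauchy–Schwarz inequality, the total cost of all rounds has $L^b$ norm at most $C_b\sum_j\omega_j^{1/(2b)}2^{Cj}<\infty$. This applies to the construction of $\Lambda_0$. It also applies to a trial started from unconditioned Gaussian data, uniformly in the label.

*One trial.* Let $n$ be the least integer with $\varepsilon_n\le\varepsilon$. Then

$$
2^n\le CL/\varepsilon,\qquad n+1\le CL,\qquad s_n\ge c\varepsilon/L^2.
$$

Refine is called only at labels $(\ell,j)$ with $j<n$. For these, Proposition 2.2 and the inclusion $P_{\ell,j+1}\subset T_n$ give $|P_{\ell,j+1}|\le CN_\ell r$.

Let $G(r)$ denote $r^{p/2}$, $r^{1+p/2}$ or $r^{1+p/2}+r^2$, according as we count sites, evaluations or operations. Let $Z_{\ell,j}$ be the corresponding cost of one trial at label $(\ell,j)$, started from unconditioned Gaussian data. The counts in Sections 2.3 and 2.4, together with the bounds above, give

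$$
\|Z_{\ell,j}\|_{L^b}\le C_b\,N_\ell^{2+p/2}\,2^{pj}L^{2p}\,G(r). \tag{3.4}
$$

*Summation.* Let $g(x_P)$ be the $a$th moment of the cost of a trial started from $x_P$. Given the current layer, trials are independent, and the $i$th is needed with probability at most $2^{1-i}$. By Minkowski's inequality, the conditional $a$th moment of the cost of Refine is at most $C_ag(x_P)$.

Represent the sequence of layers by the main loop driven by $X\sim\mu$. Let $V_{\ell,j}$ be the event that label $(\ell,j)$ is visited. This requires a round of level $\ell$, so $\mathrm P[V_{\ell,j}]\le\omega_\ell$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathrm E\bigl[\mathrm I_{V_{\ell,j}}\,g(X|_{P_{\ell,j}})\bigr]^{1/a}\le\omega_\ell^{1/(2a)}\,\|Z_{\ell,j}\|_{L^{2a}}.
$$

Each label is visited at most once. Sum over $\ell\le j<n$, using (3.4). The sum over $\ell$ is bounded and the sum over $j$ is geometric. The total is at most $C2^{pn}L^{2p}G(r)$, as required. ∎

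## 4. Lower bounds on the computing cost

We now take $T=[0,1]^d$ and $p=d/H$. The lower bounds apply to a weaker task than (1.1), with a single tolerance and no refinement.

A *sampler* receives a random seed and adaptively requests values of $K$. After almost surely finitely many requests, it returns a bounded function $\hat X$. Its requests, its stopping decision and the values of $\hat X$ are measurable functions of the seed and the answers. Its other computations are unrestricted.

The sampler is *$(\varepsilon,\gamma)$-accurate* on a class if, for each $K$ in the class, its output can be coupled with a centred Gaussian field $X$ of covariance $K$ so that

$$
\mathrm P[\,\|\hat X-X\|>\varepsilon\,]\le\gamma.
$$

The algorithm of Section 3 is $(\varepsilon,0)$-accurate on $\mathcal K_H$.

We repeatedly use one observation. If $K'$ agrees with $K$ at all pairs requested in a run on $K$, then the run on $K'$ with the same seed is identical.

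For comparison, take the dyadic scheme of Section 2.1. By (2.1) and the usual bound on the maximum of finitely many normal variables,

$$
\bigl(\mathrm E\|X-X\circ\pi_n\|^2\bigr)^{1/2}\le C2^{-n}\sqrt{n+1},\qquad \mathrm E\|X\|\le C, \tag{4.1}
$$

uniformly on $\mathcal K_H$. Sampling on a grid therefore gives root mean square error $\varepsilon$ with $O(\varepsilon^{-p}L^{p/2})$ sites and $O(\varepsilon^{-2p}L^p)$ evaluations.

### 4.1. The number of sites at a given covariance

**Theorem 4.1.** *Let $0<H\le1$ and $0<\varepsilon\le1/48$. Suppose that a sampler is $(\varepsilon,0)$-accurate on $\mathcal K_H$. When it is run on any $K$ with $9K\in\mathcal K_H$,*

$$
\mathrm E\,\mathsf S\ge c\,\varepsilon^{-p}L^{-p}\bigl(1+\phi(5\varepsilon)\bigr)^{p/2},
$$

*where $\phi$ is the small ball function of $K$, and $c>0$ depends only on $d$ and $H$.*

We need a lemma relating small ball probabilities to the size of a typical sample.

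**Lemma 4.2.** *Let $Y$ be a centred Gaussian vector with covariance matrix $\Sigma$. Let $U$ be the unit ball of the maximum norm, and let $B=\{\Sigma^{1/2}z:\|z\|_2\le1\}$. Put $\phi_Y(v)=-\log\mathrm P[Y\in vU]$. If $\mathrm P[Y\in RB+uU]\ge1/2$, where $R,u>0$, then*

$$
\phi_Y(2v)-\phi_Y(4v)\le32R^2+\log2\qquad\text{for all }v\ge u.
$$

*Proof.* Take a maximal family $h_1,\dots,h_J$ in $RB$ with pairwise maximum-norm distances greater than $v$. The sets $h_i+2vU$ cover $RB+uU$. Anderson's inequality [1] says that translating a symmetric convex set cannot increase its centred Gaussian measure. Hence $1/2\le Je^{-\phi_Y(2v)}$.

The sets $8h_i+4vU$ are disjoint. By the Cameron–Martin formula and the symmetry of $U$, each has probability at least $e^{-(8R)^2/2}e^{-\phi_Y(4v)}$. Hence $J\le e^{32R^2+\phi_Y(4v)}$. Combine the two bounds. ∎

*Proof of Theorem 4.1.* We construct local modifications of the field, and then use them at two different scales.

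*Local modifications.* Divide $T$ into $M=J^d$ cubes of side $2h=1/J$, and put $\delta=h^H/3$. For a cube $A$, let $z_A$ be its centre and $y_A$ one of its vertices. Put $\chi_A(t)=(1-|t-z_A|/h)^+$. Let $Z$ be centred, jointly Gaussian with $X$, and of variance at most one. Define

$$
X'=X+\chi_A\cdot\bigl(X(y_A)-X(z_A)+\delta Z\bigr). \tag{4.2}
$$

The bracket has standard deviation at most $2h^H/3$, and $|\chi_A(s)-\chi_A(t)|\le(|s-t|/h)^H$. Hence $X'$ satisfies (1.2). It equals $X$ outside the interior of $A$, and

$$
X'(z_A)-X'(y_A)=\delta Z. \tag{4.3}
$$

Say that a run *enters* $A$ if it uses a site in the interior of $A$. A run on $K$ that does not enter $A$ is unchanged when $K$ is replaced by the covariance of $X'$.

*The bound $c\varepsilon^{-p}$.* Take $J=\lfloor\frac12(24\varepsilon)^{-1/H}\rfloor$, so that $\delta\ge8\varepsilon$. Consider the event $|\hat X(z_A)-\hat X(y_A)|\le2\varepsilon$. For the modification with $Z=0$, it has probability one. For the modification with an independent standard normal $Z$, it has probability at most $\mathrm P[\delta|Z|\le4\varepsilon]<1/2$.

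These two runs coincide whenever the run on $K$ does not enter $A$. So the run on $K$ enters each cube with probability greater than $1/2$, and

$$
\mathrm E\min(\mathsf S,M)\ge M/2\ge c\varepsilon^{-p}. \tag{4.4}
$$

This proves the theorem when $\phi(5\varepsilon)\le C_2L^2$, for any fixed constant $C_2$. We now assume the opposite inequality, with $C_2$ to be chosen.

*A large linear functional of the output.* By (4.1), there is a grid $G=T_n$ with

$$
|G|\le C(\sqrt L/\varepsilon)^p,\qquad \mathrm P[\|X-X\circ\pi_n\|\le\varepsilon]\ge1/2.
$$

Put $Y=X|_G$ and use the notation of Lemma 4.2. The Gaussian correlation inequality [10] states that two closed symmetric convex sets are nonnegatively correlated under a centred Gaussian law. It extends to $C(T)$ by finite-dimensional approximation, and gives $\phi(5\varepsilon)\le\phi_Y(4\varepsilon)+\log2$.

Suppose that $\mathrm P[Y\in RB+2\varepsilon U]\ge1/2$ for some $R$. Sum the inequality of Lemma 4.2 over $v=2\varepsilon,4\varepsilon,\dots$, stopping when $4v\ge2\mathrm E\|X\|$. There are $O(L)$ terms, and at the last one $\phi_Y(4v)\le\log2$. Hence

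$$
\phi(5\varepsilon)\le C_1L(1+R^2), \tag{4.5}
$$

where $C_1$ depends only on $d$ and $H$.

Now set $R^2=\phi(5\varepsilon)/(3C_1L)$. For large $C_2$ we have $R\ge40$, so (4.5) is false. Thus $Y\notin RB+2\varepsilon U$ with probability greater than $1/2$. By accuracy,

$$
\mathrm P[\hat X|_G\notin RB+\varepsilon U]>1/2. \tag{4.6}
$$

The compact convex set $RB+\varepsilon U$ has support function $g\mapsto R(g^\top\Sigma g)^{1/2}+\varepsilon\|g\|_1$. On the event in (4.6), strict separation, followed by a small perturbation and a rescaling, gives a vector $g$ with rational entries such that

$$
g^\top\Sigma g\le1,\qquad g^\top\hat X|_G-\varepsilon\|g\|_1>R. \tag{4.7}
$$

*Cubes that must be entered.* This time take $J=\lfloor\frac12(R/(15\varepsilon))^{1/H}\rfloor$. Then

$$
5\varepsilon/R\le\delta\le10\varepsilon/R,\qquad M\ge c(R/\varepsilon)^p.
$$

Since $R^2\ge C_2L/(3C_1)$, we can choose $C_2$ so that $M\ge4|G|$.

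Fix a cube $A$ whose interior misses $G$, and a rational vector $g$ with $g^\top\Sigma g\le1$. Use (4.2) with $Z=g^\top X|_G=g^\top X'|_G$. By (4.3) and accuracy, the output for this modified covariance almost surely satisfies

$$
\delta\bigl(g^\top\hat X|_G-\varepsilon\|g\|_1\bigr)\le2\varepsilon+|\hat X(z_A)-\hat X(y_A)|. \tag{4.8}
$$

There are countably many pairs $(A,g)$. So, almost surely, the output on $K$ satisfies (4.8) simultaneously for all such $g$ and all such $A$ that the run does not enter.

Call $A$ *quiet* if $|\hat X(z_A)-\hat X(y_A)|\le3\varepsilon$. In the run on $K$, the probability that $A$ is not quiet is at most

$$
\mathrm P[|X(z_A)-X(y_A)|>\varepsilon]\le\delta^2/\varepsilon^2\le1/16.
$$

By Markov's inequality and (4.6), with probability at least $1/4$ there is a vector $g$ satisfying (4.7) and at most $M/4$ cubes are not quiet. On this event, at least $M/2$ quiet cubes have interiors missing $G$. For each of them, the left side of (4.8) exceeds $5\varepsilon$ and the right side does not. All of them must therefore have been entered. Hence

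$$
\mathrm E\,\mathsf S\ge M/8\ge c\,\varepsilon^{-p}\bigl(\phi(5\varepsilon)/L\bigr)^{p/2}.\qquad∎
$$

The proof also shows that some prior bound on the increments is necessary. Fix $\varepsilon\le1/48$ and take $K=0$. A sampler that was $(\varepsilon,0)$-accurate for all continuous Gaussian fields would satisfy (4.4) for every $H$. As $H\to0$ we have $M\to\infty$, which contradicts the almost sure finiteness of $\mathsf S$.

### 4.2. The number of covariance evaluations

The previous proof uses fields that satisfy an exact linear relation, and it uses zero failure probability. In the worst case neither is needed, and a stronger conclusion holds for the number of evaluations.

Let $H<1$. For a dyadic cube $A$ of side $2^{-j}$ and centre $z$, put

$$
\psi_A(t)=\prod_{i=1}^d\bigl(1-2^{j+1}|t_i-z_i|\bigr)^+.
$$

With independent standard normal variables $\xi_A$, define

$$
Y=\beta\sum_{j\ge0}2^{-jH}\sum_{A\text{ of side }2^{-j}}\xi_A\psi_A,
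$$

and let $K_*$ be its covariance. The series converges uniformly almost surely. At most two cubes of each size contribute to an increment, so

$$
\mathrm E(Y(s)-Y(t))^2\le2\beta^2\sum_j2^{-2jH}\min(1,d\,2^{j+1}|s-t|)^2\le C\beta^2|s-t|^{2H}.
$$

Also $Y(0)=0$. We can therefore fix $\beta>0$ so that $2K_*\in\mathcal K_H$. For $d=1$ and $H=1/2$, this is the Lévy–Ciesielski series of a multiple of the Brownian bridge.

For $0<\alpha<1$, let $\mathcal N_\alpha$ consist of the covariances $K$ whose centred Gaussian law is equivalent to that of $Y$ and which satisfy

$$
(1-\alpha)K_*\le K\le(1+\alpha)K_*
$$

as quadratic forms. This is a subset of $\mathcal K_H$.

**Theorem 4.3.** *Let $0<H<1$, $0<\alpha<1$ and $a>0$. There is $c>0$ with the following property. Suppose that a sampler is $(\varepsilon,\gamma)$-accurate on $\mathcal N_\alpha$, with $\gamma\le\exp(-a\varepsilon^{-p})$. When it is run on $K_*$,*

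$$
\mathsf S\ge c\,\varepsilon^{-p(1+p/2)}\qquad\text{and}\qquad\mathsf Q\ge c\,\varepsilon^{-p(2+p/2)}
$$

*with probability tending to one as $\varepsilon\to0$, uniformly over such samplers.*

*Proof.* We show that most fine cubes must be compared with a fixed fraction of all coarse cubes.

*Reading the coefficients.* Let $D_Af$ be the value of $f$ at the centre of $A$, minus its average over the vertices of $A$. Then $|D_Af|\le2\|f\|$. Moreover, $D_A\psi_{A'}$ equals one if $A'=A$ and zero otherwise. Indeed, a coarser $\psi_{A'}$ is affine in each coordinate on $A$, and every other $\psi_{A'}$ with $A'\ne A$ vanishes at the centre and vertices of $A$. Thus $D_AY=\beta2^{-jH}\xi_A$ when $A$ has side $2^{-j}$.

Choose $\theta\in(0,1/36]$ so small that

$$
\theta\log(e^2/\theta)\le\alpha^2/1024,\qquad(\beta\theta/2)^p\log4\le a.
$$

Let $n$ be the largest integer with $\beta2^{-nH}\ge2\varepsilon/\theta$. Call the $N=2^{nd}$ cubes of side $2^{-n}$ *coarse*. Let $l$ be the largest integer with

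$$
\delta:=\beta2^{-lH}\ge\frac{80\,\varepsilon}{\alpha\sqrt N}.
$$

Call the $M=2^{ld}$ cubes of side $2^{-l}$ *fine*. For small $\varepsilon$ we have $l>n\ge0$, and

$$
N\asymp\varepsilon^{-p},\qquad M\asymp\varepsilon^{-p(1+p/2)},\qquad\gamma\le4^{-N}.
$$

For a coarse cube $A$, put $\hat\xi_A=D_A\hat X/(\beta2^{-nH})$. If $\hat X$ is within $\varepsilon$ of the field, then $\hat\xi_A$ is within $\theta$ of the field's coefficient.

Call the output *typical* if $|\hat\xi_A|\ge1/2$ for at least $N/3$ coarse cubes. Call a fine cube $F$ *quiet* if $|D_F\hat X|\le3\varepsilon$. We have $\mathrm P[|\xi_A|\ge3/4]>1/3$, while $\delta/\varepsilon\to0$ and $\gamma\to0$. So in the run on $K_*$, with probability tending to one, the output is typical and at least $M/2$ fine cubes are quiet.

*The alternative covariances.* Fix a fine cube $F$, a set $I$ of at least $(1-\theta)N$ coarse cubes, and signs $e=(e_A)_{A\in I}$. Put

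$$
Z=|I|^{-1/2}\sum_{A\in I}e_A\xi_A,\qquad\xi'_F=\alpha Z+\sqrt{1-\alpha^2}\,\xi_F.
$$

Let $Y'$ be obtained from $Y$ by replacing $\xi_F$ with $\xi'_F$. Its covariance is

$$
K'(s,t)=K_*(s,t)+\alpha\delta\bigl(\psi_F(s)g(t)+g(s)\psi_F(t)\bigr), \tag{4.9}
$$

where $g(t)=\operatorname{Cov}(Z,Y(t))$. The function $g$ vanishes outside the interiors of the cubes in $I$.

Let $D$ be any finite linear combination of point evaluations. Since $\xi_F$ and $Z$ are orthonormal, Bessel's inequality gives

$$
|\operatorname{Var}DY'-\operatorname{Var}DY|\le\alpha\bigl((\delta D\psi_F)^2+(Dg)^2\bigr)\le\alpha\operatorname{Var}DY.
$$

The laws of $Y$ and $Y'$ are equivalent, because we made an invertible linear change of finitely many coefficients. Hence $K'\in\mathcal N_\alpha$.

Let $E(F,I,e)$ be the event that the output is typical, $F$ is quiet, and $e_A\hat\xi_A=|\hat\xi_A|$ for all $A\in I$. Couple the output on $K'$ with $Y'$. If $E(F,I,e)$ holds and $\|\hat X-Y'\|\le\varepsilon$, then $e_A\xi_A\ge-\theta$ for all $A\in I$. Furthermore,

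$$
Z\ge\Bigl(\tfrac12\bigl(\tfrac13-\theta\bigr)-\theta\Bigr)\sqrt N\ge\frac{\sqrt N}8,\qquad
|\xi'_F|\le\frac{5\varepsilon}\delta\le\frac{\alpha\sqrt N}{16}.
$$

These inequalities force $\xi_F\le-\alpha\sqrt N/16$. By independence and the bound $\Phi(\theta)\le(1+\theta)/2$,

$$
\mathrm P_{K'}[E(F,I,e)]\le\Bigl(\frac{1+\theta}2\Bigr)^{|I|}e^{-\alpha^2N/512}+\gamma. \tag{4.10}
$$

*Counting requests.* Say that a fine cube $F$ is *linked* to a coarse cube $A$ if some request has one site in the interior of $F$ and the other in the interior of $A$. By (4.9), a run on $K_*$ that links $F$ to no cube of $I$ is also the run on $K'$. So the right side of (4.10) bounds the probability, under $K_*$, that $E(F,I,e)$ holds and $F$ is linked to no cube of $I$.

There are at most $(e/\theta)^{\theta N}$ choices of $I$, and $2^{|I|}$ choices of signs for each. The total number of pairs of a set and its signs is also at most $3^N$. By a union bound, the probability under $K_*$ that the output is typical and some quiet cube has at most $\theta N$ links is at most

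$$
M\bigl(e^{-\alpha^2N/1024}+(3/4)^N\bigr).
$$

This tends to zero, since $M$ is bounded by a polynomial in $N$.

With probability tending to one, at least $M/2$ fine cubes therefore have more than $\theta N$ links each. Each of them has a site in its interior, and one request creates at most two links. Thus $\mathsf S\ge M/2$ and $\mathsf Q\ge\theta MN/4$. ∎

### 4.3. The cost exponents

**Corollary 4.4.** *Consider samplers that are $(\varepsilon,0)$-accurate on $\mathcal K_H$, and let $\varepsilon\to0$.*

*(i) Let $0<H\le1$ and $9K\in\mathcal K_H$. Suppose that $\log(1+\phi(\varepsilon))/\log(1/\varepsilon)\to q<\infty$. The least possible expected number of sites in a run on $K$ is $\varepsilon^{-p(1+q/2)+o(1)}$.*

*(ii) Let $0<H<1$. Up to constants and powers of $L$, the least possible worst-case expected numbers of sites and evaluations are $\varepsilon^{-p(1+p/2)}$ and $\varepsilon^{-p(2+p/2)}$. If $p\ge2$, the latter is also the optimal order of the total number of operations.*

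*The algorithm of Table 2 attains all these rates.*

*Proof.* The upper bounds follow from Theorem 3.3, using the first term in the definition of $r$ for (i) and the second for (ii). When $p\ge2$ we have $r^2\le r^{1+p/2}$. The lower bounds are Theorems 4.1 and 4.3, together with $\mathsf W\ge\mathsf Q$. ∎

## 5. Application: unbiased estimation of field expectations

The comparison argument of [2, Section 6] now applies to any continuous Gaussian field with a known chaining scheme.

**Proposition 5.1.** *In the setting of Theorem 3.2, let $F$ be a real functional on bounded functions that is 1-Lipschitz in the supremum norm and can be evaluated on the step functions of the scheme. Let $V$ be an independently simulated real variable with $\mathrm P[F(X)=V]=0$. Then $\mathrm I_{F(X)>V}$ can be determined in almost surely finitely many operations.*

*Proof.* Refine until $|F(\hat X_i)-V|>\varepsilon_{n_i}$. At that point $F(X)-V$ and $F(\hat X_i)-V$ have the same sign. The condition holds as soon as $2\varepsilon_{n_i}<|F(X)-V|$. ∎

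If $0\le F\le1$ and $V$ is uniform on $(0,1)$, this gives an unbiased estimator of $\mathrm EF(X)$ with values in $\{0,1\}$. If $F(f)=\sup_Tf$ and $V$ is a constant that is not an atom of $\sup_TX$, it decides exactly whether the field crosses that level. We do not claim that these decisions have finite expected cost, since the tolerance they require is random.

## 6. Conclusions

Almost sure enclosure of a continuous Gaussian field requires neither a Markov property nor an explicit series expansion. Values of the covariance and a prior chaining bound are enough. On Hölder classes, the cost of certainty is governed by the small ball function, and in the worst case it exceeds the cost of mean square accuracy by a power of $1/\varepsilon$. By Theorem 4.3, this cost remains even if the unknown law is equivalent to that of a Brownian bridge and its covariance is within one per cent of the bridge covariance.

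Three questions remain. We have not identified the powers of the logarithms. For $p<2$, our bound on arithmetic operations exceeds the optimal number of covariance evaluations. Finally, the alternatives used in Section 4 are not stationary, so a prior guarantee of stationarity might permit a smaller exponent.
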